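# Minimum-Rate Noise for Federated Learning with Local Differential Privacy: A Formula for Every Clipping Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with local differential privacy (LDP), each user clips its gradient and adds noise. The differential entropy of the result has been proposed as the user's transmission rate. We ask which noise makes this rate smallest. For every symmetric convex clipping set in every dimension, and for $\epsilon\le1$ and small $\delta$, we determine the minimum rate under $(\epsilon,\delta)$-LDP up to $O(\epsilon^{1/3})$ nats per coordinate. The bound is achieved by a log-concave noise that extends both the truncated Laplace and the $K$-norm mechanisms. Up to universal constants, one noise can minimize both the rate and the mean squared error. We also determine the minimum error up to a polylogarithmic factor in the dimension that does not depend on $\delta$. Over $T$ rounds, a suitable Gaussian noise is within a constant per coordinate of the minimum rate once $T\ge\log(\epsilon/\delta)$, and this threshold has the right order.

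## 1. Introduction

Kim, Günlü, and Schaefer [1] assess FL with LDP by three metrics: privacy, utility, and transmission rate. Their rate is the differential entropy of the noisy gradient, and their noise is Gaussian. This leaves open how small the rate can be when the noise distribution is free. For pure differential privacy (DP), Laplace noise minimizes entropy under an $\ell_1$ metric constraint [2], and the $K$-norm mechanisms of [3] are compared by entropy in [4]. For $\delta>0$, the literature concentrates on error. Truncated Laplace noise is asymptotically optimal in one dimension [5], and Gaussian noise is asymptotically optimal for Euclidean sensitivity in high dimension [6]. For a general sensitivity set, correlated Gaussian noise is known to be nearly optimal [7, 8, 9], but the upper and lower bounds on the mean squared error (MSE) differ by a factor of order at least $\log(1/\delta)$. Lower bounds that capture the dependence on $\delta$ are known for particular query families [10, 11]. A related volume minimization, for total variation distance and highly symmetric norms, is solved by zonotopes in [12]. Compression with shared randomness [13] is a different communication model and is not considered here.

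Our main contribution is a formula for the minimum rate that holds for every clipping set and has no gap growing with $1/\delta$. To our knowledge, no such formula was known, even up to a constant per coordinate. We deduce that rate and MSE can be minimized together, and we obtain MSE bounds whose ratio is independent of $\delta$. Finally, we evaluate the formula for $\ell_r$ clipping over $T$ rounds and find the largest possible excess rate of Gaussian noise.

## 2. System Model

### 2.1. Clipped gradients and additive noise

Consider one user. Its clipped gradient $X$ lies in a *clipping set* $\mathcal B\subset\mathbb R^d$, which is compact, convex, symmetric about the origin, and has nonempty interior. In [1], $\mathcal B$ is the Euclidean ball of radius $C$. The user sends $X+Z$, where the noise $Z$ is independent of $X$ and has mean zero and finite covariance. We do not use amplification by data sampling.

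Logarithms are natural. The letter $c$ denotes positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

### 2.2. Local differential privacy

As in [1], any two clipped gradients may arise from neighboring datasets, so the sensitivity set is $\mathcal S=2\mathcal B$. The noise is $(\epsilon,\delta)$-LDP, or simply *private*, if
$$\Pr[Z+v\in A]\le e^{\epsilon}\Pr[Z\in A]+\delta$$
for all $v\in\mathcal S$ and all Borel sets $A$. For a density $p$, this means that $\int(p(x+v)-e^\epsilon p(x))_+\,dx\le\delta$ for all $v\in\mathcal S$. We assume throughout that the target privacy level satisfies
$$0<4\delta\le\epsilon\le1,\qquad \delta\log(d/\delta)\le\epsilon. \tag{1}$$
In particular, $\delta$ may be arbitrarily small.

## 3. Optimal Trade-offs between Privacy, Transmission Rate, and Utility

We first characterize the minimum rate and relate it to utility. We then compare standard noise distributions with the optimum.

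### 3.1. Theoretical Analysis

We take the rate of [1] in the worst case over the distribution of the clipped gradient:
$$R(Z)=\sup_{X\in\mathcal B}h(X+Z),\qquad R^*=\inf_{Z\text{ private}}R(Z),$$
where $h=-\infty$ if there is no density. The entropy of the noise alone would be a degenerate objective, since a private noise can have an atom of mass $\delta$.

A *design* is a finite list of vectors $v_i\in\mathcal S$ that span $\mathbb R^d$, together with caps $t_i>0$. It defines the even convex function
$$\psi(x)=\min\Big\{\epsilon\sum_i|a_i|\;:\;x=\sum_ia_iv_i,\ |a_i|\le t_i\Big\},$$
where $\min\emptyset=\infty$. Define
$$H=H(\epsilon,\delta)=d+\sup_{\text{designs}}\Big[\log\int e^{-\psi(x)}dx-2\delta\sum_it_i\Big]. \tag{2}$$
For a probability distribution $\nu$ with masses $\nu_i$ at finitely many points $v_i\in\mathcal S$, define also
$$\mathcal M(\nu)=\Big\{\sum_ia_iv_i:\ \sum_i|a_i|\le\frac1\epsilon,\ |a_i|\le\frac{\nu_i}{2\delta}\Big\},\qquad V=\sup_\nu\log\operatorname{vol}\big(d\,\mathcal M(\nu)\big).$$
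The sets $\mathcal M(\nu)$ are symmetric, rescaled versions of the zonoid trimmed regions of [14].

The following theorem is proved in Appendix A.

**Theorem 1.** *For every clipping set,*
$$H-c\,\epsilon^{1/3}d\;\le\;R^*\;\le\;H+85\,\epsilon d. \tag{3}$$
*The upper bound is achieved by a noise with density proportional to $e^{-\psi}$ for some design. Moreover,*
$$V-d\log2\;\le\;H\;\le\;V+1+\tfrac12\log d. \tag{4}$$

*Proof Sketch.* If the density $e^{-\psi}$ violates privacy in a direction $v$, then appending $v$ to the design raises the objective in (2). A nearly optimal design is therefore private. This is analogous to the equivalence theorem of optimal experimental design [15].

For the converse, the Prékopa–Leindler inequality shows that $H$ bounds the entropy of every density that satisfies an infinitesimal form of privacy. A private noise need not satisfy this form, but it does after Gaussian smoothing. We build the Gaussian from only $2d$ vectors of $\mathcal S$, and privacy forces each of them to add little entropy. ∎

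For $d=1$, the noise in Theorem 1 is of truncated Laplace type. Without the caps, it is a $K$-norm noise. Bound (4) expresses $H$ as a volume, to within about one bit per coordinate.

The utility bound of [1] depends on the noise through its MSE $\mathbb E\|Z\|_2^2$. Let $D^*$ be the infimum of the MSE over private noises. For a nonzero subspace $E$, let $H_E$ be the value of (2), computed in $E$, for the orthogonal projection of $\mathcal B$ onto $E$. Put
$$\Lambda=\sup_E\ \dim(E)\,e^{2H_E/\dim E}.$$

**Theorem 2.** *For every clipping set, the following hold.*

*(a) For every private noise with covariance $\Sigma$, there is a private noise with covariance at most $c\Sigma$ and rate at most $R^*+cd$.*

*(b) $c^{-1}\Lambda\le D^*\le c\,\Lambda\log^3(2d)$.*

The proof is in Appendix B. It combines the log-concavity in Theorem 1 with the slicing theorem [16], and part (b) adapts the recursion of [3]. Part (a) shows that, at a fixed privacy level, utility and rate do not conflict beyond universal constants.

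### 3.2. Noise Distribution Comparisons

For clipping sets with enough symmetry, the formula becomes explicit. Let $s$ be uniform on $\{-1,1\}^d$, and let $b$ be the smallest positive number such that
$$\mathbb E\big(\langle v,s\rangle/b-\epsilon\big)_+\le\delta\quad\text{for all }v\in\mathcal S. \tag{5}$$

**Corollary 1.** *Suppose $\mathcal B$ is invariant under coordinate sign changes and under a transitive group of coordinate permutations. Then*
$$d\log b\le H\le d\log(2eb),\qquad D^*\asymp db^2.$$
*Independent Laplace noise of scale $2b$ is private. Its rate is at most $R^*+cd$, and its MSE is at most $cD^*$.*

To treat $T$ rounds, we apply our results to $\mathcal B^T\subset\mathbb R^{Td}$ and assume (1) with $Td$ in place of $d$. This allows noise that is correlated across rounds. Put $L=\log(\epsilon/\delta)$. Table 1 gives $b$ when $\mathcal B$ is the $\ell_r$ ball of radius $C$. The minimum rate per coordinate and round is $\log b+O(1)$.

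**Table 1.** Noise scale per coordinate, in units of $C/\epsilon$ and up to universal factors.

| Noise | Range | $1\le r\le2$ | $2\le r\le\infty$ |
|---|---|---|---|
| Optimal | $L\le T$ | $\sqrt{TL}$ | $d^{1/2-1/r}\sqrt{TL}$ |
| Optimal | $T\le L\le Td$ | $T^{1/r}L^{1-1/r}$ | $d^{1/2-1/r}\sqrt{TL}$ |
| Optimal | $Td\le L$ | $Td^{1-1/r}$ | $Td^{1-1/r}$ |
| Best Gaussian | all $L$ | $\sqrt{TL}$ | $d^{1/2-1/r}\sqrt{TL}$ |

**Corollary 2.** *For every clipping set, some private Gaussian noise, independent across rounds, exceeds the minimum rate by at most*
$$\tfrac12\log\max\{1,L/T\}+c$$
*per coordinate and round. For the $\ell_1$ ball, every private Gaussian noise exceeds it by at least $\frac12\log\max\{1,L/T\}-c$.*

The corollaries and the table are proved in Appendix C. For the Euclidean clipping of [1], Gaussian noise is within a constant of the minimum rate exactly when $L=O(Td)$.

The set $\mathcal B^T$ models gradients fixed in advance. Our lower bounds therefore also apply when privacy is required for adaptively chosen gradients. The Gaussian guarantee in Corollary 2 holds adaptively by [17]. We do not claim adaptive guarantees for the other $T$-round noises.

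We remark that the rate bound in [1, Theorem 1] uses $h(X+Z)\le h(X)+h(Z)$, which can fail for differential entropy. For $d>2\pi eC^2$, that bound is below $h(Z)$, whereas $h(X+Z)\ge h(Z)$. Inequality (8) below is a valid replacement under (1).

## 4. Conclusion

The minimum transmission rate of additive $(\epsilon,\delta)$-LDP noise was characterized for every clipping set. The error per coordinate vanishes as $\epsilon\to0$, uniformly in the dimension and in $\delta$ subject to (1). Rate and MSE were shown to be compatible objectives, and the worst-case excess rate of Gaussian noise was determined. The constants were not optimized. Efficient computation of a good design, larger values of $\epsilon$, and data sampling over many rounds remain open.

## References

[1] M. Kim, O. Günlü, and R. F. Schaefer, "Federated learning with local differential privacy: Trade-offs between privacy, utility, and communication," arXiv:2102.04737, 2021.

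[2] Y. Wang, Z. Huang, S. Mitra, and G. E. Dullerud, "Entropy-minimizing mechanism for differential privacy of discrete-time linear feedback systems," *IEEE CDC*, 2014.

[3] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[4] J. Awan and A. Slavković, "Structure and sensitivity in differential privacy: Comparing K-norm mechanisms," *J. Amer. Statist. Assoc.*, 2021.

[5] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," *AISTATS*, 2020.

[6] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[7] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," *STOC*, 2013.

[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

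[9] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," *ITCS*, 2024.

[10] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[11] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," *STOC*, 2025.

[12] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li, "Randomized smoothing of all shapes and sizes," *ICML*, 2020.

[13] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782, 2024.

[14] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, 1997.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[16] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

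[17] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, 2022.

[18] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

[19] I. Gentil, "From the Prékopa–Leindler inequality to modified logarithmic Sobolev inequality," *Ann. Fac. Sci. Toulouse*, 2008.

[20] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," *NeurIPS*, 2023.

[21] M. Madiman, "On the entropy of sums," *IEEE ITW*, 2008.

[22] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, 1988.

[23] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

## Appendix A. Proof of Theorem 1

Every $\psi$ is at least $\epsilon$ times the norm with unit ball $\mathcal S$, so $H$ is finite. It is nonincreasing in $\epsilon$ and in $\delta$. Replacing each $t_i$ by $t_i/\lambda$ gives
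$$H(\lambda\epsilon,\lambda\delta)=H(\epsilon,\delta)-d\log\lambda. \tag{6}$$
Iterating the privacy inequality gives, for every positive integer $m$ and $v\in\mathcal S$,
$$\Pr[Z+mv\in A]\le e^{m\epsilon}\big(\Pr[Z\in A]+m\delta\big). \tag{7}$$

### A.1. Four lemmas

**Lemma 1.** *Let $Z$ be private, with covariance $\Sigma$. If $A$ is convex and $\Pr[Z\in A]\ge0.95$, then $\mathcal S\subseteq2\epsilon(A-A)$. Moreover, $v^\top\Sigma^{-1}v\le320\epsilon^2$ on $\mathcal S$, and*
$$R(Z)\le\tfrac12\log\det(2\pi e\Sigma)+40\epsilon^2. \tag{8}$$

*Proof.* Take $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Applying (7) to $-v$ and $A-mv$ gives
$$\Pr[Z+mv\in A]\ge0.95/e-1/4>0.05.$$
Hence some $z$ has both $z$ and $z+mv$ in $A$. Since $A-A$ is convex and contains $0$, the first claim follows.

By Chebyshev's inequality, the first claim applies to the slab $\{z:\langle y,z\rangle^2\le20\,y^\top\Sigma y\}$. Thus $\langle y,v\rangle^2\le320\epsilon^2y^\top\Sigma y$ for every $y$. This shows that $\Sigma$ is invertible and gives the second claim. For $X\in\mathcal B$, the Gaussian maximum entropy bound gives
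$$h(X+Z)\le\tfrac12\log\det(2\pi e\Sigma)+\tfrac12\mathbb E[X^\top\Sigma^{-1}X],$$
which proves (8). ∎

Call a density $p$ *regular* if it is bounded, locally Lipschitz, has a finite second moment, and $x\mapsto\operatorname{ess\,sup}_{\|y\|\le\rho}\|\nabla p(x+y)\|$ is integrable for every $\rho$. Products of Laplace densities are regular. So is the density of any noise plus an independent nondegenerate Gaussian.

Call a regular density *$(\epsilon,\delta)$-flat* if
$$\int(\partial_vp-\epsilon p)_+\le\delta\quad\text{for all }v\in\mathcal S,$$
where $\partial_vp=\langle\nabla p,v\rangle$. If $Z$ is $(\epsilon,\delta)$-flat, then $\lambda Z$ is $(\epsilon/\lambda,\delta/\lambda)$-flat.

**Lemma 2.** *For any positive $\epsilon$ and $\delta$, an $(\epsilon,\delta)$-flat density $p$ is $(\epsilon,e^\epsilon\delta)$-LDP and satisfies $h(p)\ge H(\epsilon,\delta)$.*

*Proof.* Differentiating $e^{\epsilon(1-t)}p(x+tv)$ in $t$ gives, for almost every $x$,
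$$p(x+v)-e^\epsilon p(x)\le e^\epsilon\int_0^1(\partial_vp-\epsilon p)_+(x+tv)\,dt.$$
Taking positive parts and integrating proves the first claim.

The second claim follows the derivation of logarithmic Sobolev inequalities in [18, 19]. Fix a design. For $\tau>0$, put
$$g_\tau(z)=\sup_{y:\,\psi(y)<\infty}p(z-\tau y)e^{-\tau\psi(y)}.$$
The Prékopa–Leindler inequality states that if $F((1-\lambda)x+\lambda y)\ge F_0(x)^{1-\lambda}F_1(y)^\lambda$ for all $x,y$, then $\int F\ge(\int F_0)^{1-\lambda}(\int F_1)^\lambda$. Apply it with
$$\lambda=\frac{\tau}{1+\tau},\qquad F(z)=g_\tau((1+\tau)z),\qquad F_0=p^{1+\tau},\qquad F_1=e^{-(1+\tau)\psi}.$$
We obtain
$$\int g_\tau\ge(1+\tau)^d\Big(\int p^{1+\tau}\Big)^{\frac1{1+\tau}}\Big(\int e^{-(1+\tau)\psi}\Big)^{\frac\tau{1+\tau}}.$$
Both sides tend to $1$ as $\tau\downarrow0$. The derivative of the right side at $0$ is $d-h(p)+\log\int e^{-\psi}$.

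The function $\psi$ is bounded on its compact domain. Regularity therefore permits dominated convergence, and the derivative of the left side at $0$ is
$$\int\sup_{y:\,\psi(y)<\infty}\big[-\langle\nabla p,y\rangle-p\,\psi(y)\big]=\sum_it_i\int\big(|\partial_{v_i}p|-\epsilon p\big)_+\le2\delta\sum_it_i.$$
Compare the two derivatives and take the supremum over designs. ∎

**Lemma 3.** *Let $Z$ be private, and let $G\sim\mathcal N(0,\Gamma)$ be independent of $Z$, with $v^\top\Gamma^{-1}v\le2\gamma$ on $\mathcal S$. Then $Z+G$ is $(\epsilon+\gamma,\delta)$-flat.*

*Proof.* Let $p$ be the density of $Z+G$, which is private. The function $\log p(x)+\frac12x^\top\Gamma^{-1}x$ is the logarithm of a Laplace transform, so it is convex. With $y=\partial_v\log p(x)$, this gives $p(x+v)\ge p(x)e^{y-\gamma}$. Hence
$$\big(p(x+v)-e^\epsilon p(x)\big)_+\ge p(x)(y-\gamma-\epsilon)_+.$$
The integral of the left side is at most $\delta$. ∎

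**Lemma 4.** *Let $W=X+Z$, where $Z$ is private and $X$ is uniform on $\mathcal B$. Let $u\in\mathcal S$, and let $\xi\sim\mathcal N(0,a^2)$ be independent of $W$, with $1\le a\le1/\epsilon$. Then $I(\xi;W+\xi u)\le ca\epsilon$.*

*Proof.* Let $p$ be the density of $W$, which is private, and put $p_t(x)=p(x-tu)$. Define
$$\hat p(x)=\frac1{\operatorname{vol}\mathcal B}\,\mathbb E\sup_{t\in\mathbb R}e^{-\epsilon|t|}\mathbf 1_{\mathcal B}(x-Z-tu),\qquad N=\int\hat p.$$
Then $p_t\le e^{\epsilon|t|}\hat p$.

The ratio $\operatorname{vol}(\mathcal B+t[-u,u])/\operatorname{vol}\mathcal B$ is affine in $t\ge0$, by integration along lines parallel to $u$. It equals $1$ at $t=0$ and is at most $(1+2t)^d$, so its slope is at most $2d$. Integrating it against $\epsilon e^{-\epsilon t}dt$ gives $1\le N\le1+2d/\epsilon$. By (1), $N/\delta\le d/\delta^2$, and so
$$\delta\log(N/\delta)\le2\epsilon.$$

Fix $t\ne0$ and let $m=\lceil|t|\rceil$. Write $p_t=p'+p''$, where $p'=\min\{p_t,e^{m\epsilon}p\}$. By (7), $\int p''\le m\delta e^{m\epsilon}$. Let $q=p+\delta\hat p/N$, which has mass $1+\delta$. The log-sum inequality gives
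$$p_t\log\frac{p_t}{q}\le p'\log\frac{p'}p+p''\log\frac{Np''}{\delta\hat p}\le m\epsilon\,p_t+p''\log\frac N\delta.$$
Therefore
$$D_{\mathrm{KL}}\Big(p_t\,\Big\|\,\frac q{1+\delta}\Big)\le\delta+m\epsilon+2m\epsilon e^{m\epsilon}\le4m\epsilon e^{m\epsilon}.$$
The mutual information is at most the average of the left side over $t=\xi$. Write $\xi=ag$ with $g$ standard normal. Then $m\le a(1+|g|)$ and $m\epsilon\le1+|g|$, so this average is at most $4a\epsilon\,\mathbb E[(1+|g|)e^{1+|g|}]$. ∎

### A.2. The lower bound in (3)

Choose $u_1,\dots,u_{2d}\in\mathcal S$ to maximize $\det M$, where $M=\sum_iu_iu_i^\top$. An exchange argument, as used for volumetric spanners [20], shows that
$$v^\top M^{-1}v\le1\quad\text{for all }v\in\mathcal S. \tag{9}$$
Indeed, put $u_0=v$, $M'=M+vv^\top$, and $\ell_i=u_i^\top M'^{-1}u_i$. Deleting $u_i$ from $M'$ leaves the determinant $(1-\ell_i)\det M'$. By maximality, $\ell_0$ is the smallest of the $\ell_i$. These $2d+1$ numbers sum to $d$, so $\ell_0<1/2$. Since $\ell_0=v^\top M^{-1}v/(1+v^\top M^{-1}v)$, (9) follows.

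Let $Z$ be private, and let $W$ be as in Lemma 4. Put $a=\epsilon^{-2/3}$ and $G_j=\sum_{i\le j}\xi_iu_i$, with independent $\xi_i\sim\mathcal N(0,a^2)$. All entropies below are finite, because the densities are bounded and have finite second moments. By data processing, as in [21], and by Lemma 4,
$$h(W+G_j)-h(W+G_{j-1})=I(\xi_j;W+G_j)\le I(\xi_j;W+\xi_ju_j)\le c\epsilon^{1/3}.$$

The covariance of $G_{2d}$ is $a^2M$. By (9) and Lemma 3, $W+G_{2d}$ is $(\lambda\epsilon,\delta)$-flat with $\lambda=1+\epsilon^{1/3}/2$. It is therefore also $(\lambda\epsilon,\lambda\delta)$-flat. Lemma 2 and (6) now give
$$R(Z)\ge h(W)\ge h(W+G_{2d})-c\epsilon^{1/3}d\ge H-d\log\lambda-c\epsilon^{1/3}d.$$
Since $\log\lambda\le\epsilon^{1/3}/2$, the lower bound follows.

### A.3. The upper bound in (3)

Put $\delta_0=e^{-2\epsilon}\delta$. By monotonicity and (6),
$$H(\epsilon,\delta_0)\le H+2\epsilon d.$$
Take a design within $\eta$ of the supremum defining $H(\epsilon,\delta_0)$, where $\eta>0$ is small. Let $f=e^{-\psi}$, and let $Z$ have the density $p=f/\int f$.

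*Privacy.* Append $v\in\mathcal S$ to the design with cap $1$. The resulting function $\tilde f$ satisfies
$$\tilde f(x)\ge\max\{f(x),\,e^{-\epsilon}f(x+v),\,e^{-\epsilon}f(x-v)\}.$$
By log-concavity, at most one of the last two terms exceeds $f(x)$. Since $f$ is even and the design is nearly optimal,
$$1+2e^{-\epsilon}\int\big(p(x+v)-e^\epsilon p(x)\big)_+dx\le\frac{\int\tilde f}{\int f}\le e^{2\delta_0+\eta}.$$
Because $2\delta_0<\epsilon$, we have $\frac12e^\epsilon(e^{2\delta_0}-1)<e^{2\epsilon}\delta_0=\delta$. Hence $Z$ is private when $\eta$ is small enough.

*Entropy of the noise.* Multiply all caps by $\lambda=1/(1+\epsilon)$. This replaces $\psi(x)$ by $\lambda\psi(x/\lambda)$ and multiplies $\int f$ by $\lambda^d\,\mathbb Ee^{(1-\lambda)\psi(Z)}$. Jensen's inequality and near-optimality give
$$d\log\lambda+(1-\lambda)\Big(\mathbb E\psi(Z)+2\delta_0\sum_it_i\Big)\le\eta.$$
Since $\log(1+\epsilon)<\epsilon$, it follows for small $\eta$ that
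$$\mathbb E\psi(Z)+2\delta_0\sum_it_i\le(1+\epsilon)d.$$
Consequently,
$$h(Z)=\log\int f+\mathbb E\psi(Z)\le H(\epsilon,\delta_0)+\epsilon d\le H+3\epsilon d. \tag{10}$$

*Entropy of the output.* The symmetric convex set $A=\{\psi\le40d\}$ has probability at least $0.95$, by Markov's inequality. Lemma 1 gives $\mathcal B\subseteq\theta A$ with $\theta=2\epsilon$. For $x\in\mathcal B$, convexity and nonnegativity of $\psi$ give
$$\psi\Big(\frac{z+x}{1+\theta}\Big)\le\psi(z)+\theta\,\psi(x/\theta)\le\psi(z)+40\theta d.$$
Bounding $h(X+Z)$ by its cross-entropy with the density of $(1+\theta)Z$, we get
$$h(X+Z)\le h(Z)+d\log(1+\theta)+40\theta d\le H+85\epsilon d.$$

### A.4. Proof of (4)

Given $\nu$ whose support spans $\mathbb R^d$, take the design with $t_i=d\nu_i/(4\delta)$. Its penalty in (2) is $d/2$, and $\psi\le d/2$ on $\frac d2\mathcal M(\nu)$. Hence $H\ge\log\operatorname{vol}(\frac d2\mathcal M(\nu))$, which is the left inequality.

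Conversely, given a design, put $\theta=2\delta\sum_it_i$ and $\nu_i=t_i/\sum_jt_j$. Then $\{\psi\le\tau\}\subseteq(\tau+\theta)\mathcal M(\nu)$, so
$$\int e^{-\psi}\le\operatorname{vol}\mathcal M(\nu)\int_0^\infty e^{-\tau}(\tau+\theta)^d\,d\tau\le e^\theta\,d!\,\operatorname{vol}\mathcal M(\nu).$$
The right inequality follows from $d!\le e\sqrt d\,(d/e)^d$. ∎

## Appendix B. Proof of Theorem 2

*Determinant bounds.* By (3) and (8), every private noise satisfies
$$\det\Sigma\ge c^{-d}e^{2H}. \tag{11}$$
The slicing theorem [16], in the equivalent functional form of [22], states that every even log-concave density $p$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $(\sup p)^2\det\Sigma\le c^d$. Since $h(p)\ge-\log\sup p$, (10) shows that the noise of Theorem 1 satisfies
$$\det\Sigma\le c^de^{2H}. \tag{12}$$
Condition (1) persists in lower dimensions, so (11) and (12) apply to all projections of $\mathcal B$.

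*Combining noises.* Let $E_1,\dots,E_J$ be subspaces that together span $\mathbb R^d$, with orthogonal projections $P_j$. Let $Z_j\in E_j$ be independent noises, where $Z_j$ is private for $P_j\mathcal B$ and has covariance $\Sigma_j$. Put $Q=\sum_j\Sigma_j^+$, where $+$ denotes the pseudoinverse. We claim that some private noise for $\mathcal B$ has covariance
$$cJ^2Q^{-1}. \tag{13}$$

Take independent $G_j\sim\mathcal N(0,160\Sigma_j)$. By Lemmas 1 and 3, $Z_j+G_j$ is $(2\epsilon,\delta)$-flat in $E_j$. By Lemma 2, $Z_j'=3J(Z_j+G_j)$ is then $(\epsilon/J,\delta/J)$-LDP. Set $Z=Q^{-1}\sum_j\Sigma_j^+Z_j'$. We have
$$x+Z=Q^{-1}\sum_j\Sigma_j^+(P_jx+Z_j').$$
Thus $Z$ is private, by basic composition and post-processing. Its covariance is $9\cdot161\,J^2Q^{-1}$, which proves (13).

*Part (a).* Apply (13) with $J=2$ to the given noise and the noise of Theorem 1. The resulting covariance is at most $c$ times each of the two original covariances. By (8), (12), and (3), the resulting rate is at most $R^*+cd$.

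*Part (b).* The projection of a private noise is private for the projected clipping set. Hence (11) and the inequality of arithmetic and geometric means give $D^*\ge\Lambda/c$.

For the upper bound, start with $E_1=\mathbb R^d$. Given $E_j$ of dimension $k$, let $Z_j$ be the noise of Theorem 1 for $P_j\mathcal B$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of its covariance, and let $E_{j+1}$ be spanned by the top $k'=\lfloor k/2\rfloor$ eigenvectors. The process reaches the zero subspace after $J\le1+\log_2d$ steps. We claim that, at each step,
$$\sum_{i>k'}\lambda_i\le c\Lambda. \tag{14}$$

For $k=1$, this follows from (12). For $k\ge2$, combine $Z_j$ and $Z_{j+1}$ inside $E_j$ by (13). The resulting covariance has determinant at most
$$c^k\det\big(\Sigma_{j+1}|_{E_{j+1}}\big)\prod_{i>k'}\lambda_i.$$
By (11) and (12), this determinant is at least $c^{-k}\prod_{i\le k}\lambda_i$. Therefore
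$$\lambda_{k'}^{k'}\le c^k\det\big(\Sigma_{j+1}|_{E_{j+1}}\big)\le c^ke^{2H_{E_{j+1}}}.$$
Since $k\le3k'$, we obtain $\lambda_{k'}\le c\Lambda/k'$, and (14) follows.

Finally, combine all $J$ noises. The matrix $Q$ dominates the direct sum of the inverses of the $\Sigma_j$ on the mutually orthogonal spaces $E_j\cap E_{j+1}^\perp$. By (14), $\operatorname{tr}Q^{-1}\le cJ\Lambda$. Then (13) gives $D^*\le cJ^3\Lambda$. ∎

## Appendix C. Proofs of the Comparisons

### C.1. Corollary 1

By (5), the density proportional to $e^{-\|x\|_1/b}$ is $(\epsilon,\delta)$-flat. Lemma 2 gives $H\le d\log(2eb)$. At scale $2b$, the density is $(\epsilon/2,\delta/2)$-flat, and hence private.

For the lower bound, choose $v\in\mathcal S$ with equality in (5). Let $U$ be obtained from $v$ by a uniformly random permutation in the group and independent uniform signs, and let $\nu$ be its law. The coordinate sum $\Xi$ of $U$ is distributed as $\langle v,s\rangle$. Put
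$$\beta=\Pr[|\Xi|>\epsilon b],\qquad F=\frac{\operatorname{sign}(\Xi)\,\mathbf 1\{|\Xi|>\epsilon b\}}{\epsilon\beta+2\delta}.$$
Then $\mathbb E|F|\le1/\epsilon$ and $|F|\le1/(2\delta)$, so $\mathbb E[FU]\in\mathcal M(\nu)$.

Equality in (5) gives $\mathbb E[F\Xi]=b$. By transitivity, every coordinate of $\mathbb E[FU]$ equals $b/d$. Sign symmetry and convexity then give $d\mathcal M(\nu)\supseteq[-b,b]^d$. By (4), $H\ge d\log b$. The remaining claims follow from (3), (8), and (11). ∎

### C.2. Table 1

*Optimal noise.* Let $\Xi=\langle v,s\rangle$ with $v\ne0$, and define
$$\kappa(v,\tau)=\max\{\langle v,y\rangle:\|y\|_\infty\le1,\ \|y\|_2\le\tau\}.$$
Montgomery-Smith [23] proves that, for a universal $c_0$ and all $\tau>0$,
$$\Pr[\Xi>\kappa(v,\tau)]\le e^{-\tau^2/2},\qquad \Pr[\Xi>\kappa(v,\tau)/c_0]\ge e^{-c_0\tau^2}/c_0.$$
Also, $\kappa(v,\lambda\tau)\le\lambda\kappa(v,\tau)$ for $\lambda\ge1$.

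With $x=\epsilon b$, condition (5) reads $\mathbb E(\Xi/x-1)_+\le e^{-L}$. If $x\ge\kappa(v,\sqrt{2L})$, the left side is at most $\int_1^\infty e^{-\lambda^2L}d\lambda\le e^{-L}$.

Conversely, the condition implies $\Pr[\Xi>2x]\le e^{-L}$. When $L$ exceeds a universal constant, the lower tail bound with $\tau^2=L/(2c_0)$ gives $x\ge\kappa(v,\sqrt L)/c$. For bounded $L$, the same conclusion follows from $\mathbb E\Xi_+\le2x$ and Khintchine's inequality $\mathbb E|\Xi|\ge\|v\|_2/\sqrt2$. Thus
$$\epsilon b\asymp\max_{v}\kappa(v,\sqrt L).$$

For $T$ copies of the $\ell_r$ ball, this maximum equals $2C\max\sum_{t=1}^T\|y_t\|_{r'}$. Here $1/r+1/r'=1$, and the maximum is over $y_t\in[-1,1]^d$ with $\sum_t\|y_t\|_2^2\le L$. Under the constraint $\|y_t\|_2^2\le w$, the largest value of $\|y_t\|_{r'}$ is within a factor $2$ of
$$\min\{w^{1/2},\,w^{1/r'},\,d^{1/r'}\}\quad(r\le2),\qquad \min\{d^{1/2-1/r}w^{1/2},\,d^{1/r'}\}\quad(r\ge2).$$
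Both expressions are concave in $w$. The equal split $w=L/T$ is therefore optimal up to a constant, which gives the first three rows.

*Gaussian noise.* A Gaussian with covariance $\Sigma$ is private exactly when $\mu^2=\max_vv^\top\Sigma^{-1}v$ is at most a threshold $\mu_*^2$ that depends only on $(\epsilon,\delta)$ [17]. We check that $\mu_*\asymp\epsilon/\sqrt L$. Let $g$ be standard normal.

- By Lemma 2, it suffices that $e^\epsilon\,\mathbb E(\mu g-\epsilon)_+\le\delta$. This holds for $\mu\le\epsilon/(3\sqrt L)$.
- Privacy gives $\mu^2/2\le160\epsilon$ by Lemma 1. Hence $\delta\ge\mathbb E(e^{\mu g-\mu^2/2}-e^\epsilon)_+\ge\epsilon\Pr[\mu g>162\epsilon]$. Since $e^{-L}\le1/4$, this forces $\mu\le c\epsilon/\sqrt L$.

Now take a longest sensitivity vector $v$, and average $v^\top\Sigma^{-1}v\le\mu_*^2$ over the symmetries of $\mathcal B^T$. This gives
$$\frac{\operatorname{tr}\Sigma^{-1}}{Td}\le\frac{\mu_*^2}{\|v\|_2^2}.$$
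The isotropic covariance $(\|v\|_2/\mu_*)^2I$ therefore minimizes both determinant and trace among private Gaussians. Since $\|v\|_2=2C\sqrt T\max\{1,d^{1/2-1/r}\}$, the last row follows. ∎

### C.3. Corollary 2

Take $M$ as in (9). Independent $\mathcal N(0,TM/\mu_*^2)$ noise in each round is private. By (8), its rate per coordinate and round is at most
$$\frac1{2d}\log\det M+\log\frac{\sqrt{TL}}\epsilon+c.$$

By the Cauchy–Binet formula, some $d$ of the $2d$ vectors $u_i$ form a matrix $A$ with $(\det A)^2\ge4^{-d}\det M$. The set $\mathcal S$ contains the image under $A$ of the unit $\ell_1$ ball. The quantity $H$ is monotone in the sensitivity set, and an invertible linear map changes it by the logarithm of the absolute determinant. By Theorem 1, Corollary 1, and Table 1, the minimum rate per coordinate and round is therefore at least
$$\frac1{2d}\log\det M+\log\frac{\min\{\sqrt{TL},\,T\}}\epsilon-c.$$
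Subtracting the two bounds proves the first claim. The second claim follows from Table 1 with $r=1$, the determinant bound for Gaussians in C.2, and $R(Z)\ge h(Z)$. ∎
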